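\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Pb}{Problem}

\title{A First-Moment Proof of Asymptotic Normality\\
for the Test of Relative Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two generative models can be compared by asking which of them has the smaller
maximum mean discrepancy (MMD) to a reference sample. The significance of such
a comparison is assessed through a theorem of Bounliphone et al., which states
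that the two correlated MMD estimates are jointly asymptotically Gaussian. We
give a short proof that uses no theory of $U$-statistics and never computes a
second moment of an MMD estimate. The unbiased estimate and its linear
approximation have the same mean, and both lie below the plug-in estimate.
Their expected distance is therefore at most twice the bias of the plug-in
estimate, and the classical central limit theorem finishes the proof. The
argument covers both standard unbiased estimators and unequal sample sizes,
and the limiting covariance can be read off directly.
\end{abstract}

\section{Introduction}

Many generative models are easy to sample from but have no tractable
likelihood, so that a choice between two of them has to be based on their
samples. The relative similarity test of \citet{bounliphone2016} makes this
choice by estimating the maximum mean discrepancy (MMD) \citep{gretton2012}
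between each model and one shared reference sample. Sharing the sample makes
the two estimates dependent. The main theorem of that paper, its Theorem~2,
states that their joint distribution is asymptotically Gaussian.

The difficulty in this theorem is that an MMD estimate is quadratic in the
data, and must be shown to be close to a sum of independent terms. The
original derivation leaves that step to the theory of $U$-statistics
\citep{hoeffding1948,serfling1980}, and then expands the covariance term by
term. Later work refines the variance calculation \citep{sutherland2019}, and
treats unequal sample sizes through generalized $U$-statistics
\citep{chatterjee2023,wei2026,zhong2026}. Underlying this theory is a
second-moment computation, in which one determines how the summands of the
statistic correlate with one another.

In this work, we replace that computation by an observation about signs. The
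plug-in estimate of the squared MMD is a squared norm, so it lies above its
tangent. It also lies above the unbiased estimate, because the diagonal entries
of a Gram matrix are on average at least as large as the others. The tangent
and the unbiased estimate have the same mean. Both gaps are thus nonnegative
with mean equal to the bias of the plug-in estimate, and that bias is inversely
proportional to the sample size.

The ingredients are familiar. Expanding a squared norm about its population
value is the delta method in a Hilbert space, which is the closest earlier
argument. The gap between the plug-in and unbiased estimates is a trace
correction of the kind used for Euclidean means by \citet{bai1996}; see also
\citet{chen2010}. Deducing closeness in $L^1$ from a one-sided bound and
matching means is the device behind the lemma of \citet{scheffe1947}. Our
contribution is the proof obtained by combining them. We claim no novelty for
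the limit law.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:theory} states
the theorem, the one inequality on which it rests, and the resulting test; the
complete proof of the theorem is in Appendices~\ref{app:lemma}
and~\ref{app:limit}. Finally, Section~\ref{sec:scope} checks our assumptions
against the original ones, and compares the proof with its predecessors.

\section{Background Material}\label{sec:background}

Let $\F$ be a reproducing kernel Hilbert space with measurable kernel $k$ and
feature map $\phi(s)=k(s,\cdot)$, so that
$k(s,t)=\langle\phi(s),\phi(t)\rangle$ and $u(s)=\langle u,\phi(s)\rangle$ for
$u\in\F$. We observe three independent i.i.d.\ samples
$X_m=(x_1,\dots,x_m)$, $Y_n=(y_1,\dots,y_n)$ and $Z_r=(z_1,\dots,z_r)$ from
$P_x$, $P_y$ and $P_z$, with $m,n,r\ge2$. The letters $x,x',y,y',z$ denote
independent draws from the corresponding distributions. We assume that the
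entries of the three Gram matrices have finite expectation. Since
$2|k(s,t)|\le k(s,s)+k(t,t)$, this amounts to
\begin{equation}\label{eq:moment}
\E k(x,x)<\infty,\qquad \E k(y,y)<\infty,\qquad \E k(z,z)<\infty .
\end{equation}
The bound $|u(s)|\le\|u\|\sqrt{k(s,s)}$ then makes every $u\in\F$ square
integrable under each distribution. By the Riesz representation theorem, it
also gives a mean embedding $\mu_x\in\F$ with $\langle u,\mu_x\rangle=\E u(x)$
for all $u\in\F$, and likewise $\mu_y$ and $\mu_z$.

\begin{Def}[Maximum mean discrepancy; \citealp{gretton2012}]
The witness function of the pair $(P_x,P_y)$ is $f=\mu_x-\mu_y$, and its
squared MMD is
\begin{equation}\label{eq:theta}
\theta_{XY}=\MMD^2(\F,P_x,P_y)=\|f\|^2
=\E k(x,x')+\E k(y,y')-2\E k(x,y).
\end{equation}
Similarly, $g=\mu_x-\mu_z$ and $\theta_{XZ}=\|g\|^2$.
\end{Def}

Two estimators go by the name $\MMD_u^2(\F,X_m,Y_n)$. The first is
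\begin{equation}\label{eq:full}
U_{XY}=\frac{1}{m(m-1)}\sum_{i\ne j}k(x_i,x_j)
+\frac{1}{n(n-1)}\sum_{i\ne j}k(y_i,y_j)
-\frac{2}{mn}\sum_{i,j}k(x_i,y_j).
\end{equation}
The second requires $m=n$, and pairs the observations as $v_i=(x_i,y_i)$:
\begin{equation}\label{eq:paired}
U_{XY}=\frac{1}{m(m-1)}\sum_{i\ne j}h(v_i,v_j),\qquad
h(v_i,v_j)=\langle\phi(x_i)-\phi(y_i),\,\phi(x_j)-\phi(y_j)\rangle .
\end{equation}
Taking expectations term by term gives $\E U_{XY}=\theta_{XY}$ in both cases.
Everything below applies to either choice, and $U_{XZ}$ is defined in the same
way from $X_m$ and $Z_r$.

\section{The Joint Limit of Two MMD Estimates and the Resulting Test}
\label{sec:theory}

We now state the theorem of \citet{bounliphone2016}, with its covariance
matrix written in terms of the witness functions. For $m=n=r$ the entries
agree with the original ones (Appendix~\ref{app:equality}).

\begin{Thm}\label{thm:main}
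Assume \eqref{eq:moment}, and let $m\to\infty$ with $m/n\to a$ and $m/r\to b$,
where $a,b\in[0,\infty)$. Then
\begin{equation}\label{eq:limit}
\sqrt m\left(
\begin{pmatrix}U_{XY}\\U_{XZ}\end{pmatrix}
-\begin{pmatrix}\theta_{XY}\\\theta_{XZ}\end{pmatrix}\right)
\overset{d}{\longrightarrow}
\mathcal N\left(\begin{pmatrix}0\\0\end{pmatrix},
\begin{pmatrix}\sigma_{XY}^2&\sigma_{XYXZ}\\
\sigma_{XYXZ}&\sigma_{XZ}^2\end{pmatrix}\right),
\end{equation}
where the covariance matrix, which may be singular, has entries
\begin{equation}\label{eq:cov}
\begin{gathered}
\sigma_{XY}^2=4\Var f(x)+4a\Var f(y),\qquad
\sigma_{XZ}^2=4\Var g(x)+4b\Var g(z),\\
\sigma_{XYXZ}=4\Cov\big(f(x),g(x)\big).
\end{gathered}
\end{equation}
\end{Thm}

The proof compares $U_{XY}$ with two other statistics. Both are built from the
empirical witness $\hat f=\frac1m\sum_i\phi(x_i)-\frac1n\sum_j\phi(y_j)$. They
are the plug-in estimate and its tangent at $f$,
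\begin{equation}\label{eq:VT}
V_{XY}=\|\hat f\|^2,\qquad
T_{XY}=2\langle f,\hat f\rangle-\|f\|^2
=\frac2m\sum_{i}f(x_i)-\frac2n\sum_{j}f(y_j)-\theta_{XY}.
\end{equation}
We define $\hat g$ and $T_{XZ}$ analogously. The tangent is a sum of
independent terms, so the theorem reduces to the following inequality.

\begin{Lem}\label{lem:main}
Assume \eqref{eq:moment}, and put $\tau_x=\E k(x,x)-\E k(x,x')$ and
$\tau_y=\E k(y,y)-\E k(y,y')$. Then
\[
\E|U_{XY}-T_{XY}|\;\le\;2\,(\E V_{XY}-\theta_{XY})
\;=\;2\Big(\frac{\tau_x}{m}+\frac{\tau_y}{n}\Big).
\]
\end{Lem}

Both statements are proved in Appendix~\ref{app:proof}. They apply to the
following testing problem.

\begin{Pb}[Relative similarity; \citealp{bounliphone2016}]
From $X_m$, $Y_n$ and $Z_r$, decide at level $\alpha$ between
$\mathcal H_0:\theta_{XY}\le\theta_{XZ}$ and
$\mathcal H_1:\theta_{XY}>\theta_{XZ}$.
\end{Pb}

By Theorem~\ref{thm:main}, the asymptotic variance of
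$\sqrt m\,(U_{XY}-U_{XZ})$ is
\[
\sigma^2=\sigma_{XY}^2+\sigma_{XZ}^2-2\sigma_{XYXZ}
=4\big[\Var\big(f(x)-g(x)\big)+a\Var f(y)+b\Var g(z)\big].
\]
Write $s_X^2(u)$ for the empirical variance of $u(x_1),\dots,u(x_m)$, with
divisor $m$, and define $s_Y^2$ and $s_Z^2$ similarly. A variance estimate and
a $p$-value, both computable in quadratic time, are
\begin{equation}\label{eq:p}
\hat\sigma^2=4\Big[s_X^2(\hat f-\hat g)+\frac mn s_Y^2(\hat f)
+\frac mr s_Z^2(\hat g)\Big],\qquad
p=\Phi\Big(-\frac{\sqrt m\,(U_{XY}-U_{XZ})}{\hat\sigma}\Big).
\end{equation}
Here $\Phi$ is the standard normal distribution function, and we set $p=1$ if
$\hat\sigma=0$.

\begin{Cor}\label{cor:test}
In the setting of Theorem~\ref{thm:main}, suppose that $\sigma>0$ and
$0<\alpha<1$. Then $\Pr(p\le\alpha)$ tends to $0$, $\alpha$ or $1$, according
as $\theta_{XY}$ is less than, equal to or greater than $\theta_{XZ}$.
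\end{Cor}

The proof is in Appendix~\ref{app:calibration}. Positivity of $\sigma$ is a
separate assumption, since an MMD estimate can be degenerate even when the MMD
is nonzero \citep{wei2026}.

\section{Comparison with the Original Theorem and Earlier Proofs}
\label{sec:scope}

\subsection{Assumptions}

\citet{bounliphone2016} assume that $P_x\ne P_y$ and $P_x\ne P_z$, which we do
not need. They leave the relation between the sample sizes implicit; their
derivation starts from \eqref{eq:paired} with $m=n=r$, which is included in
Theorem~\ref{thm:main}. Their moment assumptions are that $\E k(x_i,x_j)$,
$\E k(y_i,y_j)$ and $\E k(x_i,y_j)$ be finite, with no restriction on the
indices. These are equivalent to the first two conditions in
\eqref{eq:moment}.

We have therefore made two choices in reading the statement: we admit $i=j$,
and we treat $z$ in the same way as $y$. One example shows that the statement
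is false if either choice is dropped.

\begin{Prop}\label{prop:counter}
There are a kernel and distinct distributions $P_x,P_y,P_z$ with the following
properties. The first two conditions in \eqref{eq:moment} hold,
$\E|k(s,t)|<\infty$ for any two different observations $s,t$, and
\eqref{eq:cov} defines a finite nonsingular matrix. Yet for $m=n=r$ the
sequence $\sqrt m\,(U_{XZ}-\theta_{XZ})$ is not tight.
\end{Prop}

One can exclude $i=j$ at the price of a second-moment assumption. The
condition $\E h^2<\infty$ is not among the hypotheses of the original joint
theorem, but it appears in the single-pair result quoted just before it. For
completeness we cover this variant too, with the embeddings understood as the
almost everywhere defined functions $\mu_x(t)=\E k(x,t)$, and so on.

\begin{Prop}\label{prop:variant}
Theorem~\ref{thm:main} remains true if \eqref{eq:moment} is replaced by the
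following assumption on each of the pairs $(P_x,P_y)$ and $(P_x,P_z)$: the
three expectations in \eqref{eq:theta} converge absolutely, and
$\E h(v_1,v_2)^2<\infty$.
\end{Prop}

Both propositions are proved in Appendix~\ref{app:assumptions}, and neither is
used for Theorem~\ref{thm:main}. Our simplification does not extend to
Proposition~\ref{prop:variant}, where $V_{XY}$ may have infinite mean. The
proof we give there is Hoeffding's.

\subsection{Discussion}

We know of two earlier routes to Theorem~\ref{thm:main}. Like ours, both end
with a central limit theorem for independent summands, so the comparison
concerns only the bound on $U_{XY}-T_{XY}$.

The first is the projection method of \citet{hoeffding1948}.
Appendix~\ref{app:variant} gives it in the shortest form we know. One centers
the kernel in both arguments for each type of pair, identifies the remainder as
a weighted sum of the centered terms, shows that these are square integrable
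and mutually orthogonal, and sums the squared weights.
Lemma~\ref{lem:main} needs none of these steps. It never multiplies two kernel
entries, and so never considers how two pairs of indices overlap. The saving
comes from positive definiteness, which the general theory does not exploit.

The second is the delta method in $\F$, which we regard as folklore, and from
which we take the expansion $V_{XY}=T_{XY}+\|\hat f-f\|^2$. It involves two
separate estimates. The term $\|\hat f-f\|^2$ is controlled by a central limit
theorem or a variance computation for Hilbert-valued averages, and the diagonal
terms that separate $V_{XY}$ from $U_{XY}$ are then bounded. Our proof removes
the first estimate, since unbiasedness forces the two errors to have the same
mean. What remains is the mean of the diagonal correction, which is evident
from its formula.

\section{Conclusion}

The joint asymptotic normality behind the relative similarity test follows
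from two pointwise inequalities, linearity of expectation, and the central
limit theorem in the plane. The same argument bounds the linearization error at
every sample size, and expresses the limiting covariance through the two
witness functions.

\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{bai1996}
Z.~Bai and H.~Saranadasa.
Effect of high dimension: by an example of a two sample problem.
\emph{Statistica Sinica}, 6:311--329, 1996.

\bibitem[Bounliphone et~al.(2016)]{bounliphone2016}
W.~Bounliphone, E.~Belilovsky, M.~B. Blaschko, I.~Antonoglou, and A.~Gretton.
A test of relative similarity for model selection in generative models.
In \emph{International Conference on Learning Representations}, 2016.
arXiv:1511.04581.

\bibitem[Chatterjee and Bhattacharya(2023)]{chatterjee2023}
A.~Chatterjee and B.~B. Bhattacharya.
Boosting the power of kernel two-sample tests.
arXiv:2302.10687, 2023.

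\bibitem[Chen and Qin(2010)]{chen2010}
S.~X. Chen and Y.-L. Qin.
A two-sample test for high-dimensional data with applications to gene-set
testing. \emph{Annals of Statistics}, 38:808--835, 2010.

\bibitem[Gretton et~al.(2012)]{gretton2012}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Scheff\'e(1947)]{scheffe1947}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18:434--438, 1947.

\bibitem[Serfling(1980)]{serfling1980}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[Sutherland and Deka(2019)]{sutherland2019}
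D.~J. Sutherland and N.~Deka.
Unbiased estimators for the variance of MMD estimators.
arXiv:1906.02104, 2019.

\bibitem[Wei et~al.(2026)]{wei2026}
A.~Wei, M.~Jalali, and D.~J. Sutherland.
Maximum mean discrepancy with unequal sample sizes via generalized
U-statistics. \emph{Transactions on Machine Learning Research}, 2026.
arXiv:2512.13997.

\bibitem[Zhong et~al.(2026)]{zhong2026}
S.~Zhong, Y.~Yang, D.~Gong, and J.~Fu.
Finite-sample unbiased variance of MMD under unbalanced sampling: exact
estimation and quasi-linear computation. arXiv:2601.13874, 2026.

\end{thebibliography}

\appendix

\section{Derivation of the Joint Limit and Its Covariance}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We drop the subscript $XY$. Expanding the square gives
\[
V-T=\|\hat f-f\|^2\ge0 .
\]
Next, take any $m\times m$ Gram matrix $G$. Let $d$ be the average of its
diagonal entries and $o$ the average of its off-diagonal entries. Then
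$o\le d$, since $2G_{ij}\le G_{ii}+G_{jj}$, and the average of all its entries
is $o+(d-o)/m$. Now $V$ is obtained from \eqref{eq:full} by replacing the two
off-diagonal averages with averages of all entries. Hence
\[
V-U=\frac{d_X-o_X}{m}+\frac{d_Y-o_Y}{n}\ge0,
\qquad\text{and so}\qquad
\E V-\theta=\frac{\tau_x}{m}+\frac{\tau_y}{n}.
\]
The paired estimator \eqref{eq:paired} also satisfies $V-U\ge0$, since $V$ and
$U$ are then the full and off-diagonal averages of the Gram matrix
$(h(v_i,v_j))$. In either case,
\[
|U-T|\le(V-U)+(V-T).
\]
As $\E U=\E T=\theta$, the right-hand side has expectation $2(\E V-\theta)$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:limit}

By Lemma~\ref{lem:main}, applied to each pair, $\sqrt m\,(U_{XY}-T_{XY})$ and
$\sqrt m\,(U_{XZ}-T_{XZ})$ tend to zero in $L^1$. By Slutsky's lemma it
suffices to prove \eqref{eq:limit} with $T$ in place of $U$. Since
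$\theta_{XY}=\E f(x)-\E f(y)$ and $\theta_{XZ}=\E g(x)-\E g(z)$,
Equation~\eqref{eq:VT} gives
\begin{align*}
\sqrt m\begin{pmatrix}T_{XY}-\theta_{XY}\\T_{XZ}-\theta_{XZ}\end{pmatrix}
={}&\frac{2}{\sqrt m}\sum_{i=1}^m
\begin{pmatrix}f(x_i)-\E f(x)\\g(x_i)-\E g(x)\end{pmatrix}
-\sqrt{\frac mn}\,\frac{2}{\sqrt n}\sum_{j=1}^n
\begin{pmatrix}f(y_j)-\E f(y)\\0\end{pmatrix}\\
&-\sqrt{\frac mr}\,\frac{2}{\sqrt r}\sum_{l=1}^r
\begin{pmatrix}0\\g(z_l)-\E g(z)\end{pmatrix}.
\end{align*}
Each sum has i.i.d., centered, square integrable terms, and $m,n,r\to\infty$,
so the classical central limit theorem applies to each. The three sums are
independent. The limit is therefore a centered Gaussian whose covariance is
the sum of the three limiting covariances, and this is \eqref{eq:cov}. \qed

\subsection{Agreement with the Original Covariance}\label{app:equality}

Let $m=n=r$, so that $a=b=1$. \citet{bounliphone2016} define $\sigma_{XY}^2$
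as four times the variance of $\E[h(v_1,v_2)\mid v_1]=f(x_1)-f(y_1)$, which
agrees with \eqref{eq:cov}. Their Appendix~A gives the covariance of the two
estimates as $4\zeta_1/m+O(m^{-2})$, where
\[
\zeta_1=\Var\mu_x(x)-\Cov\big(\mu_x(x),\mu_z(x)\big)
-\Cov\big(\mu_x(x),\mu_y(x)\big)+\Cov\big(\mu_y(x),\mu_z(x)\big).
\]
By bilinearity, $\zeta_1=\Cov(f(x),g(x))$, again in agreement with
\eqref{eq:cov}.

\section{Asymptotic Calibration of the Test}\label{app:calibration}

We prove Corollary~\ref{cor:test}. The empirical standard deviation $s_Y$ is a
seminorm, bounded by the empirical root mean square. Hence
\[
|s_Y(\hat f)-s_Y(f)|\le s_Y(\hat f-f)
\le\|\hat f-f\|\Big(\frac1n\sum_j k(y_j,y_j)\Big)^{1/2}.
\]
The last factor is bounded in probability by \eqref{eq:moment}, and
Appendix~\ref{app:lemma} gives
$\E\|\hat f-f\|^2=\E V_{XY}-\theta_{XY}\to0$. By the law of large numbers,
$s_Y^2(f)\to\Var f(y)$, so $s_Y^2(\hat f)\to\Var f(y)$ in probability. The
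same argument applies to $s_Z^2(\hat g)$ and $s_X^2(\hat f-\hat g)$. Thus
$\hat\sigma\to\sigma$ in probability, and Theorem~\ref{thm:main} yields
\[
\frac{\sqrt m\,\big[(U_{XY}-U_{XZ})-(\theta_{XY}-\theta_{XZ})\big]}{\hat\sigma}
\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
If $\theta_{XY}=\theta_{XZ}$, the $p$-value \eqref{eq:p} is therefore
asymptotically uniform. It tends in probability to $1$ if
$\theta_{XY}<\theta_{XZ}$, and to $0$ if $\theta_{XY}>\theta_{XZ}$. \qed

\section{Variations on the Moment Assumptions}\label{app:assumptions}

\subsection{Proof of Proposition~\ref{prop:counter}}

Take the linear kernel on $\mathbb R^2$, and let $x=(\xi_1,0)$,
$y=(1+\xi_2,0)$ and $z=(1+\xi_3,S)$. Here $\xi_1,\xi_2,\xi_3,S$ are
independent, the $\xi_i$ are standard normal, and $S$ is symmetric with
$\Pr(|S|>t)=t^{-6/5}$ for $t\ge1$. Since $\E|S|<\infty$, the stated
integrability conditions hold. Both witness functions equal minus the first
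coordinate, so \eqref{eq:cov} gives $\sigma_{XY}^2=\sigma_{XZ}^2=8$ and
$\sigma_{XYXZ}=4$.

The statistic $\sqrt m\,(U_{XZ}-\theta_{XZ})$ is a sum of contributions from
the two coordinates. The first is tight by Theorem~\ref{thm:main}. The second
is $2Q/(\sqrt m\,(m-1))$, where $Q=\sum_{i<j}S_iS_j$.

Let $M_1,M_2$ be the two largest of the $|S_i|$, and let
$\varepsilon_1,\varepsilon_2$ be the signs of the corresponding $S_i$.
Condition on all the absolute values and on all the other signs. The average of
$\varepsilon_1\varepsilon_2Q$ over the four equally likely values of
$(\varepsilon_1,\varepsilon_2)$ is $M_1M_2$. So $|Q|\ge M_1M_2$ with
conditional probability at least $1/4$. The number of indices with
$|S_i|>m^{4/5}$ is binomial with mean $m^{1/25}\to\infty$, so
$M_1M_2>m^{8/5}$ with probability tending to one. The second contribution thus
exceeds $m^{1/10}$ in absolute value with probability at least $1/4-o(1)$.
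\qed

\subsection{Proof of Proposition~\ref{prop:variant}}\label{app:variant}

We follow the projection method of \citet{hoeffding1948}. Define $\theta_{XY}$
and $T_{XY}$ by the last expressions in \eqref{eq:theta} and \eqref{eq:VT}.
Either estimator has the form $U_{XY}=\sum w_{st}\,k(s,t)$, where the sum runs
over unordered pairs of different observations from $X_m$ and $Y_n$, and the
weights are deterministic. Put
\[
c_{st}=k(s,t)-\E[k(s,t)\mid s]-\E[k(s,t)\mid t]+\E k(s,t).
\]
When summed with the weights $w_{st}$, the two conditional expectations
together give $\frac2m\sum_if(x_i)-\frac2n\sum_jf(y_j)$, and the constants give
$\theta_{XY}$. Hence $U_{XY}-T_{XY}=\sum w_{st}\,c_{st}$.

Write $H=h(v_1,v_2)$. For $(s,t)$ equal to $(x_1,x_2)$, $(y_1,y_2)$ or
$(x_1,y_2)$, we have
\[
\E[H\mid s,t]-\E[H\mid s]-\E[H\mid t]+\E H=\pm c_{st},
\]
because each kernel term of $H$ that does not involve both $s$ and $t$ cancels.
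Moreover, $\E[H\mid x_1]$ and $\E[H\mid y_1]$ equal $f(x_1)$ and $-f(y_1)$ up to
additive constants. Since $H\in L^2$, the $c_{st}$ are uniformly bounded in
$L^2$, and $f(x)$ and $f(y)$ are square integrable.

Given two different pairs, choose an observation that belongs to the first
only. Integrating it out annihilates the first centered term, so the $c_{st}$
are mutually orthogonal. Finally, $\sum w_{st}^2$ equals
$\frac{2}{m(m-1)}+\frac{2}{n(n-1)}+\frac{4}{mn}$ for \eqref{eq:full}, and
$\frac{8}{m(m-1)}$ for \eqref{eq:paired}. Thus
$\E(U_{XY}-T_{XY})^2=O(m^{-2})$, and likewise for the pair $(P_x,P_z)$. With
this bound in place of Lemma~\ref{lem:main}, the proof in
Appendix~\ref{app:limit} applies unchanged. \qed

\end{document}
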